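# The Limits of Performance-Aware Multi-Agent Networks: Tight Hardness of Network Design for Marginal-Gain Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a self-configurable network, agents choose whom to listen to while they learn, from marginal gains, to maximize a monotone submodular objective. We ask how well a polynomial-time rule can make this choice, compared with the best network for the objective at hand. In the following regimes, we prove that it is NP-hard to beat, in the worst case, a rule that never evaluates the objective.

Consider $N$ agents within range of one another and an objective of curvature at most $\kappa$. With bandwidth $o(N)$, the approximation threshold is $1-\kappa$, the ratio of the empty network, even for coverage functions with three actions per agent. With bandwidth $\beta N$ and the action learner of Xu and Tzoumas's Anaconda, the threshold is $1-\kappa e^{-\beta}$. For 2nd-order submodular objectives of unrestricted curvature, it is $1-(1+\beta)^{-2}$ up to $\beta=(\sqrt5-1)/2$, and $1-\beta^2e^{1/\beta-1-\beta}$ beyond. Randomly drawn neighbors attain these ratios as $N\to\infty$. Hardness holds even when one neighbor per agent yields a $1-\epsilon$ fraction of the optimum within a constant number of rounds. Without a curvature bound, the long-run value of the best one-neighbor network is NP-hard to approximate within $N^{1-\epsilon}$.

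## I. Introduction

Teams of robots and cameras that monitor, map, or track must avoid duplicating one another's work. Their task is commonly written as

$$
\max_{a_i\in\mathcal V_i,\ \forall i\in\mathcal N} f(\{a_i\}_{i\in\mathcal N}), \tag{1}
$$

where $\mathcal N$ is a set of $N$ agents, $\mathcal V_i$ holds the actions of agent $i$, and $f$ is non-decreasing and submodular. Sequential Greedy attains half of the optimum [3]. The optimal centralized ratio is $1-1/e$, or $1-\kappa/e$ for curvature $\kappa$ [4], [5]. The algorithms behind these ratios use information about the whole team, whereas a radio can serve only a limited number $\alpha$ of neighbors.

Xu and Tzoumas [1] therefore let the agents design the network. Their algorithm, Anaconda, alternates two routines. ActionCoordination learns actions from marginal gains with respect to the current neighbors. NeighborSelection learns neighborhoods that overlap most with the agent's own action. The guarantee is $(1-\kappa)/(1+\kappa-\kappa^2)$ for the empty network and $1/(1+\kappa)$ for the complete one. The extended version [2] raises the first ratio to $1-\kappa$, and its simulations favor learned neighborhoods over random ones.

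Both works approximately maximize a term in a lower bound on the team's performance. Neither compares the resulting performance with that of the best network. This leaves the following question:

*If some low-bandwidth network leads the agents to near-optimal actions, how much of that performance can an efficient neighbor-selection rule recover?*

To our knowledge, the existing limits do not answer it. The works [6], [7] bound greedy coordination on a fixed graph against the worst objective, and [7] finds the best graphs by that criterion. Similarly, [9] computes the price of anarchy of resource-allocation games on a given network. In these results the objective is chosen after the graph, which is the order that self-configuration reverses. The barrier in [8] concerns algorithms that evaluate $f$ only on small sets, and does not bind a designer who knows $f$. Link selection for a known objective is studied in [10] for team decision problems, where it is shown to lack supermodularity. The closest results in spirit come from other settings: Roughgarden [11] showed that a trivial algorithm is optimal for designing selfish-routing networks, and Håstad [12] that random assignments are optimal for several constraint satisfaction problems.

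**Contributions.** We keep marginal-gain learning and allow NeighborSelection to be replaced by any rule, even a centralized and adaptive one that knows $f$. With all agents in range of one another, we prove the following.

*a) Sparse networks.* With bandwidth $o(N)$, it is NP-hard to improve on $1-\kappa$ by any constant (Theorem 1). This holds for coverage functions and all no-regret learners, although the benchmark network has only one neighbor per agent.

*b) Dense networks.* With bandwidth $\beta N$, we find the exact threshold for ActionCoordination (Theorem 2), and attain it with random neighbors (Proposition 1). For submodular objectives, this covers all $\kappa$ and $\beta$. For the 2nd-order submodular objectives of [1], it covers all $\beta$ when $\kappa=1$, and all $\kappa$ when $\beta\ge(\sqrt5-1)/2$.

*c) Unrestricted curvature.* For coverage functions and vanishing regret, the hardness gap is $\Omega(N/(\alpha+N^\epsilon))$ (Theorem 3). This is tight up to a constant when $\alpha\ge N^\epsilon$.

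These results do not follow from the hardness of eq. (1). Our instances for Theorems 1 and 2 come with a near-optimal action profile. What is hard is finding a network that leads the agents to it.

## II. Network Design for Marginal-Gain Coordination

We use the following notation:

- The sets $\mathcal V_i$ are disjoint, and $\mathcal V$ is their union. A *profile* contains one action per agent.
- $f(v\mid S)\triangleq f(S\cup\{v\})-f(S)$.
- $\mathrm{OPT}$ is the value of eq. (1), and $f_{\max}\triangleq\max_v f(v)\le \mathrm{OPT}$.
- $\kappa_f\triangleq1-\min_{v:f(v)>0} f(v\mid\mathcal V\setminus\{v\})/f(v)$ is the curvature of $f$.

**Definition 1 (Objective Classes).** $\mathcal F_1(\kappa)$ contains the normalized, non-decreasing, submodular functions with $\kappa_f\le\kappa$. Its subclass $\mathcal F_2(\kappa)$ contains those that are *2nd-order submodular*, meaning that $S\mapsto f(v\mid S)$ is supermodular for every $v$.

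Within $\mathcal F_1(\kappa)$, the latter condition says that third-order differences in distinct elements are non-negative. It holds for *coverage functions*, where each action covers a set of weighted targets and $f$ is the total weight covered. A coverage function is *explicit* if its targets are listed in the input.

**Play.** At each step $t=1,\dots,T$:

1. Each agent $i$ draws $a_{i,t}$ from a distribution $p_{i,t}$ determined by the past. Given the past, the draws are independent.
2. A *neighbor rule* of bandwidth $\alpha$ selects sets $\mathcal N_{i,t}\subseteq\mathcal N\setminus\{i\}$ of size at most $\alpha$. It may use $f$, randomness, the past, and the current actions.
3. Each $v\in\mathcal V_i$ has reward $r_{i,t}(v)\triangleq f(v\mid\{a_{l,t}\}_{l\in\mathcal N_{i,t}})$.

The value of the play is $\mathrm{val}\triangleq\frac1T\sum_t\mathbb E f(\{a_{i,t}\}_{i\in\mathcal N})$.

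**Definition 2 (Regret).** A play has *regret at most $\gamma$* if, for all $i$ and $v\in\mathcal V_i$,

$$
\frac1T\sum_{t=1}^T\mathbb E\big[r_{i,t}(v)-\langle p_{i,t},r_{i,t}\rangle\big]\le\gamma f_{\max}. \tag{2}
$$

**Action learners.** ActionCoordination [1] uses

$$
p_{i,t}(v)\propto\exp\Big(\frac{\eta_i}{B_i}\sum_{\tau<t}r_{i,\tau}(v)\Big),\qquad \eta_i=\sqrt{8\ln|\mathcal V_i|/T},
$$

where we allow any fixed normalizer $B_i\in[\max_{v\in\mathcal V_i}f(v),f_{\max}]$. Under every neighbor rule, its regret is at most $\max_i\sqrt{\ln|\mathcal V_i|/(2T)}$ [16, Theorem 2.2]. Greedy selection on an acyclic information graph [6], [7] is a play with $T=1$ and zero regret.

**Problem 1 (Network Design).** Given $f$, a bandwidth, and the action learners, find a neighbor rule that maximizes $\mathrm{val}$.

**Remark 1 (Scope).** As in [1], the designer influences the agents only through their neighborhoods. Our lower bounds do not cover protocols that change the rewards or dictate actions.

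## III. Random Neighbor Selection

We first present the rules that our lower bounds match. Let $\beta_0\triangleq(\sqrt5-1)/2$. For $\beta\in(0,1]$, define

$$
\theta_1(\beta)\triangleq e^{-\beta},\qquad
\theta_2(\beta)\triangleq
\begin{cases}(1+\beta)^{-2},&\beta\le\beta_0,\\ \beta^2e^{1/\beta-1-\beta},&\beta\ge\beta_0.\end{cases}
$$

Both functions are continuous. They share the form $\theta_j(\beta)=(1-\lambda)e^{-s}$, where

$$
\omega\triangleq\begin{cases}0,&j=1,\\ \min\{\beta,(1-\beta)/\beta\},&j=2,\end{cases}\qquad
s\triangleq\beta-\omega,\qquad \lambda\triangleq1-(1+\omega)^{-2}. \tag{3}
$$

**Algorithm 1 (RandomNeighbors).** The inputs are $j$, $\kappa$, $\beta$, and $N>\beta^{-3}$. Compute $s$, $\lambda$, and $\theta=\theta_j$ at $\beta^-\triangleq\beta-N^{-1/3}$. Let $\nu$ be the measure with density $\theta e^z$ on $[0,s]$, an atom of mass $\lambda$ at $\beta^-$, and an atom of mass $\theta(1-\kappa)$ at $0$. At every step, each agent:

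1. draws $z$ from $\nu$, normalized to a probability measure;
2. marks each other agent independently with probability $z$;
3. listens to the marked agents if there are at most $\beta N$ of them, and to nobody otherwise.

The exponential density is that of Filmus and Ward's non-oblivious local search [13]. The handling of curvature adapts the decomposition in [5].

**Proposition 1 (Approximation Performance).** *Fix $j\in\{1,2\}$ and $\kappa,\beta\in(0,1]$, and let $f\in\mathcal F_j(\kappa)$. Every play with regret at most $\gamma$ satisfies $\mathrm{val}\ge\rho\,\mathrm{OPT}-N\gamma f_{\max}$, where:*

- *for the empty network, $\rho=1-\kappa$;*
- *for $\alpha$ uniformly random neighbors, redrawn at each step, $\rho=(\alpha+1)/(N+\alpha+1)$;*
- *for RandomNeighbors, $\rho=1-\kappa\theta_j(\beta)-o(1)$ as $N\to\infty$, uniformly in $f$.*

The first ratio is known [2]. At $\beta=1$, the third tends to $1-\kappa/e$. Thus, ignoring agents at random improves on the guarantee $1/(1+\kappa)$ of the complete network.

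## IV. Hardness of Approximation

All constants below are rational, and $\epsilon\in(0,1)$. A *one-neighbor network* is a fixed acyclic network in which each agent listens to at most one other.

**Theorem 1 (Sparse Networks).** *For all $\kappa\in(0,1]$ and $\epsilon$, there is $\gamma>0$ for which the following cases are NP-hard to distinguish. The objective is an explicit coverage function with $\kappa_f\le\kappa$, and each agent has at most three actions.*

- ***Yes:*** *On some one-neighbor network, every play with regret at most $\gamma$ has $\mathrm{val}\ge(1-\epsilon)\mathrm{OPT}$.*
- ***No:*** *Under every neighbor rule of bandwidth $(\epsilon/24)^2N$, every play with regret at most $\gamma$ has $\mathrm{val}\le(1-\kappa+\epsilon)\mathrm{OPT}$.*

**Theorem 2 (Dense Networks).** *Fix $j\in\{1,2\}$, $\kappa,\beta\in(0,1]$, and $\epsilon$. If $j=2$, assume that $\kappa=1$ or $\beta\ge\beta_0$. There are $\gamma>0$ and $T_0$ for which the following cases are NP-hard to distinguish. The objective is in $\mathcal F_j(\kappa)$ and is given in a form that can be evaluated in polynomial time. The number of actions per agent is bounded by a constant.*

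- ***Yes:*** *On some one-neighbor network, every play with regret at most $\gamma$ has $\mathrm{val}\ge(1-\epsilon)\mathrm{OPT}$.*
- ***No:*** *Under every neighbor rule of bandwidth $\beta N$, and for every $T\ge T_0$, ActionCoordination has*
$$\mathrm{val}\le(1-\kappa\theta_j(\beta)+\epsilon)\,\mathrm{OPT}.$$

We highlight two points:

- *Convergence speed.* Since $\gamma$ does not depend on $N$, ActionCoordination reaches the Yes value within a constant horizon.
- *Dependence on the learner.* An optimal profile is a zero-regret play on the complete network. Hence, at $\beta=1$, the No case of Theorem 2 cannot hold for all no-regret plays.

**Corollary 1 (Optimality of Empty and Random Networks).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $\rho=1-\kappa$ in the setting of Theorem 1 with bandwidth $o(N)$, or $\rho=1-\kappa\theta_j(\beta)$ in the setting of Theorem 2. Let $\mathrm{val}_1$ be the value of ActionCoordination on the best one-neighbor network at horizon $T$. For any constants $\epsilon,c>0$, no neighbor rule running in time polynomial in the input size and $T$ guarantees that ActionCoordination has*

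$$
\mathrm{val}\ge(\rho+\epsilon)\,\mathrm{val}_1-\mathrm{poly}(N)\,T^{-c}\,\mathrm{OPT}.
$$

By Proposition 1, the ratio $\rho$ itself is asymptotically attainable, even against $\mathrm{OPT}$. When $\kappa=1$, Theorem 1 excludes every constant ratio, and the next result quantifies the loss.

**Theorem 3 (Unrestricted Curvature).** *There is an absolute constant $C$ such that, for every $\epsilon$ and every polynomial-time computable bandwidth $1\le\alpha(N)<N$, the following cases are NP-hard to distinguish. The objective is an explicit coverage function, and each agent has at most three actions.*

- ***Yes:*** *On some one-neighbor network, $\mathrm{val}\ge N/2$.*
- ***No:*** *Under every neighbor rule of bandwidth $\alpha$, $\mathrm{val}\le C(\alpha+N^\epsilon)$.*

*Both cases refer to all plays whose regret is below a positive threshold, which depends on the instance and may be exponentially small.*

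In particular, for a given objective, the best acyclic information graph of in-degree one for greedy selection is NP-hard to approximate within $N^{1-\epsilon}$, for every fixed $\epsilon$.

## V. Construction of the Hard Instances

Most agents are *followers*, each with a good action and several bad ones. Bad actions are collectively redundant, but a *trap* hides this from any agent that hears only $\alpha$ of them. A *lock* reverses a follower's preference when it hears a particular action, its *key*. The remaining agents are *gates*, which play many keys only if the network solves a hard problem.

The gates use paths with forbidden pairs [14]. Amplifying a small hard core with many dependent agents is familiar from influence maximization [15]. The traps are in the spirit of the symmetric hard functions of [19].

### A. Circuits

**Definition 3 (Circuit).** An *$(m,L)$-circuit* consists of disjoint directed acyclic graphs $Q_1,\dots,Q_m$ and a family of disjoint pairs of their vertices, called *partners*. Each $Q_c$ has at most $L$ vertices, where $L\ge4$. It has one source and one sink $k_c$, its *key*, which are distinct and unpaired. The underlying undirected graph has no triangle, and partners are at distance at least three in it.

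A vertex set is *consistent* if it contains no pair of partners. The circuit is *open* if some consistent set contains a source-to-key path of every $Q_c$. It is *$\epsilon_0$-blocked* if every consistent set contains such paths for at most $\epsilon_0m$ indices $c$.

**Lemma 1 (Hard Circuits).** *It is NP-hard to distinguish open from $\epsilon_0$-blocked circuits in each of these cases:*

- *(a) $\epsilon_0\in(0,1)$ is any constant, and $L$ is a constant depending on $\epsilon_0$;*
- *(b) $\epsilon_0=0$, $m=1$, and $L$ is the number of vertices.*

### B. Traps

**Definition 4 (Trap).** Let $\delta\in(0,1/4]$ and $\sigma\ge1$. An *$(\alpha,\delta,\sigma)$-trap* is a normalized, non-decreasing, submodular function $g$ on bad actions $b_1,\dots,b_n$ and good actions $o_1,\dots,o_n$. It satisfies $g(b_i)\le\sigma$, $g(o_i)=1$, $g(\{o_1,\dots,o_n\})=n$, and

$$
g(o_i\mid S)-g(b_i\mid S)\le-2\delta+y/n \tag{4}
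$$

whenever $S$ consists of at most $\alpha$ actions of distinct followers other than $i$, of which $y$ are good. The trap is *strict* if eq. (4) holds without the term $y/n$. We write $G\triangleq g(\{b_1,\dots,b_n\})$.

**Lemma 2 (Traps).** *For fixed $\delta$, the following can be built in polynomial time.*

- *(a) For $1\le\alpha\le2n$: a strict $(\alpha,\delta,1+4\delta)$-trap that is an explicit coverage function, with $G\le4\alpha/\delta$.*
- *(b) For fixed $j\in\{1,2\}$ and $\beta\in(0,1]$, large $n$, and $\min\{\alpha+1,n\}\le\beta n$: an $(\alpha,\delta,\sigma_0+4\delta)$-trap in $\mathcal F_j(1)$, with*
$$G\le(1-\theta_j(\beta)+4\delta)n,\qquad \max g\le(1+3\delta)n.$$
*Here $\sigma_0=2/(1+\beta)$ if $j=2$ and $\beta<\beta_0$, and $\sigma_0=1$ otherwise.*

### C. The Objective Function

Take an $(m,L)$-circuit, an $(\alpha,\delta,\sigma)$-trap on $n=mh$ followers, an integer $K\ge1$, and $\xi\in(0,1]$. Split the followers into $m$ groups of size $h$, and set

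$$
W\triangleq4(\sigma-1+\delta),\quad P\triangleq\frac{1-\kappa}{\kappa}\Big(\sigma+\frac W2\Big),\quad H\triangleq\frac{L+W}{\kappa},\quad M\triangleq m\big(L(H+1)+W\big).
$$

**Agents.** Follower $i$ has the action $o_i$ and $K$ copies of $b_i$. There is one gate for each pair of partners and one for each unpaired vertex. A gate's actions are its vertices and, unless its vertex is a source, $K$ *idle* actions.

The objective $f$ is the sum of four parts.

**Trap.** This is $g$, with all copies of $b_i$ treated as the same element.

**Tokens.** Each non-source vertex has a target of weight one, its *token*. A vertex covers the tokens of its out-neighbors and of its partner. An idle action covers the tokens of its own gate's vertices.

**Locks.** Let $d\ge1$ be the least integer with $W2^{-d-1}\le\delta$. Each group $c$ has its own finite probability space, with $(d+1)$-wise independent events $E_0,\dots,E_h$ of probability $1/2$. The sample points are targets, weighted by $W$ times their probability. The bad actions of the group's $l$-th follower cover $E_l$. All good actions of the group cover $E_0$, and $k_c$ covers the complement of $E_0$.

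Such a space of size $O(h)^{d+1}$ is standard. Take a random polynomial of degree at most $d$ over a field of characteristic two, and test whether its values at $h+1$ distinct points lie in a fixed half of the field.

**Private targets.** Every action covers one further target that no other action covers. Its weight is $P$ for follower actions. For gate actions, the weight is chosen so that $f(v)=H$ for each vertex $v$ and $f(\iota)=H+1-\xi$ for each idle action $\iota$.

**Lemma 3 (Properties of $f$).** *If $g\in\mathcal F_j(1)$, then $f\in\mathcal F_j(\kappa)$. If $g$ is a coverage function, so is $f$. Moreover, let $S$ consist of at most $\alpha$ actions of distinct agents other than the one considered.*

- *(a) For a non-source vertex $v$ and an idle action $\iota$ of its gate,*
$$f(v\mid S)-f(\iota\mid S)\le\xi-\mathbf 1\{S\text{ contains no in-neighbor of }v\}. \tag{5}$$
*If $S$ is a single in-neighbor of $v$, then $v$ beats every other action of its gate by at least $\xi$.*
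- *(b) For a follower $i$ of group $c$, with $y$ good actions in $S$,*
$$f(o_i\mid S)-f(b_i\mid S)\le-\delta+W\,\mathbf 1\{k_c\in S\}+y/n. \tag{6}$$
*The last term is absent if the trap is strict. If $S=\{k_c\}$, then $o_i$ beats $b_i$ by at least $\delta$.*
- *(c) A profile $\mathcal A$ with $y$ good actions satisfies*
$$nP+y\le f(\mathcal A)\le nP+\min\{G+y,\max g\}+M. \tag{7}$$

### D. Behavior of the Agents

Let $Y_t$ be the fraction of followers that play good actions at step $t$, and let $\bar Y\triangleq\frac1T\sum_t\mathbb EY_t$. By eq. (7), $\bar Y$ controls the value of the play.

**Lemma 4 (Open Circuits).** *If the circuit is open, then on some one-neighbor network every play with regret at most $\gamma$ has*

$$\bar Y\ge1-\gamma\big(3f_{\max}/\min\{\xi,\delta\}\big)^L.$$

**Lemma 5 (Blocked Circuits, Strict Traps).** *If the circuit is $\epsilon_0$-blocked and the trap is strict, then under every neighbor rule of bandwidth $\alpha$, every play with regret at most $\gamma$ has*

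$$\delta\bar Y\le W\big(\epsilon_0+L(\xi+\gamma f_{\max})\big)+\gamma f_{\max}.$$

**Lemma 6 (Blocked Circuits, General Traps).** *For all $\delta$ and $\sigma$, there is $\epsilon_0>0$ such that, for every $L$, there are $\xi$, $K$, and $T_0$ with the following property. If the circuit is $\epsilon_0$-blocked and $T\ge T_0$, then ActionCoordination has $\bar Y\le2\delta$ under every neighbor rule of bandwidth $\alpha$.*

## VI. Conclusion

We determined how far a better neighbor-selection routine can improve Anaconda in the worst case. In the regimes of Theorems 1 and 2, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient routine gains a constant over empty or random neighborhoods, even when a near-optimal one-neighbor network exists. This is compatible with the gains observed in [1], [2]. It shows that a general guarantee of such gains needs more structure than coverage or bounded curvature provides.

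**Future work.** We have not determined the threshold for 2nd-order submodular objectives when both $\kappa<1$ and $0<\beta<\beta_0$. Our instances are also not geometric, so better guarantees may hold for cameras with circular fields of view.

## Appendix I: Proof of Proposition 1

Let $\mathcal O=\{o_i\}$ be an optimal profile. All three rules ignore the current actions, so $\mathbb E\langle p_{i,t},r_{i,t}\rangle=\mathbb E\,r_{i,t}(a_{i,t})$. By eq. (2), it suffices to show that every profile $\mathcal A=\{a_i\}$ satisfies

$$
f(\mathcal A)\ge\rho\,\mathrm{OPT}+w\sum_i\mathbb E\big[f(a_i\mid S_i)-f(o_i\mid S_i)\big] \tag{8}
$$

for a constant $w\in[0,1]$, where $S_i\subseteq\mathcal A\setminus\{a_i\}$ is the set that agent $i$ hears.

**Empty network.** We have $f(\mathcal A)\ge(1-\kappa)\sum_if(a_i)$ and $\sum_if(o_i)\ge\mathrm{OPT}$. Thus eq. (8) holds with $w=\rho=1-\kappa$.

**Uniform neighbors.** Let $F_l$ be the mean of $f$ over the $l$-subsets of $\mathcal A$. This sequence is concave and non-decreasing, so

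$$\sum_i\mathbb Ef(a_i\mid S_i)=N(F_{\alpha+1}-F_\alpha)\le Nf(\mathcal A)/(\alpha+1).$$

Also, $\sum_if(o_i\mid S_i)\ge\mathrm{OPT}-f(\mathcal A)$. These give eq. (8) with $w=\rho=(\alpha+1)/(N+\alpha+1)$.

**RandomNeighbors.** For now, ignore the cap in step 3, and write $\beta$ for $\beta^-$. Let $\ell(S)\triangleq(1-\kappa)\sum_{v\in S}f(v)$ and $\tilde f\triangleq f-\ell$. Then $\tilde f\in\mathcal F_j(1)$ and $\tilde f(\mathcal O)\le\kappa\,\mathrm{OPT}$.

Let $\mathcal A_z$ contain each element of $\mathcal A$ independently with probability $z$. Define

$$
U(z)\triangleq\tilde f(\mathcal O)-\mathbb E\tilde f(\mathcal A_z),\qquad\varphi\triangleq-U',\qquad D\triangleq\varphi-U,
$$

$$
\Gamma(z)\triangleq\sum_i\mathbb E\big[f(a_i\mid\mathcal A_z\setminus\{a_i\})-f(o_i\mid\mathcal A_z\setminus\{a_i\})\big].
$$

We have $\varphi(z)=\sum_i\mathbb E\tilde f(a_i\mid\mathcal A_z\setminus\{a_i\})$. Monotonicity and submodularity give $\sum_i\mathbb E\tilde f(o_i\mid\mathcal A_z\setminus\{a_i\})\ge U(z)$. Therefore,

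$$
D(z)\ge\Gamma(z)-(1-\kappa)\Gamma(0). \tag{9}
$$

We claim that

$$
\int_s^1\varphi\ \ge\ \lambda\Big(\int_s^\beta\varphi+\varphi(\beta)\Big). \tag{10}
$$

For $j=1$, this holds because $\lambda=0$. For $j=2$, the polynomial $\varphi$ is non-negative, non-increasing, and convex on $[0,1]$. By Taylor's formula at $1$, the function $x\mapsto\varphi(s+x)$ is a non-negative mixture of the constant $1$ and the functions $(u-x)_+$ with $0\le u\le1-s$. We check eq. (10) on each of these.

- For the constant, it reads $1-s\ge\lambda(1+\omega)$. This is equivalent to $\omega\le(1-\beta)/\beta$, which holds by eq. (3).
- For $u\le\omega$, it reads $u^2/2\ge\lambda u^2/2$.
- For $u>\omega$, the right side is $\lambda(1+\omega)u-\lambda^2(1+\omega)^2/2$, which is at most $u^2/2$.

Eq. (10) can be rewritten as $U(1)\le(1-\lambda)U(s)-\lambda D(\beta)$. Since $(e^zU)'=-e^zD$, we obtain

$$
U(1)\le\theta\,U(0)-\int D\,d\mu,
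$$

where $\mu$ has density $\theta e^z$ on $[0,s]$ and an atom of mass $\lambda$ at $\beta$. Its total mass is $1-\theta$. Substituting eq. (9) and using $\ell(\mathcal A)=\ell(\mathcal O)+(1-\kappa)\Gamma(0)$ gives

$$
f(\mathcal A)\ge\mathrm{OPT}-\theta\tilde f(\mathcal O)+\int\Gamma\,d\mu+\theta(1-\kappa)\Gamma(0)\ge(1-\kappa\theta)\mathrm{OPT}+\int\Gamma\,d\nu.
$$

This is eq. (8), with $w=1-\kappa\theta$ equal to the mass of $\nu$.

Finally, by Hoeffding's inequality, an agent exceeds the cap with probability at most $e^{-2N^{1/3}}$. The cap therefore changes the sum in eq. (8) by at most $2Ne^{-2N^{1/3}}\mathrm{OPT}$. Continuity of $\theta_j$ completes the proof. ∎

## Appendix II: Proofs of Lemmas 1–6

### A. Proof of Lemma 1

We use the following consequence of the PCP theorem [17], its bounded-occurrence form [4], and parallel repetition [18].

*For every $\epsilon_0\in(0,1)$ there is a constant $D_0$ for which the following problem is NP-hard. The input is a system of individually satisfiable constraints, each on two variables over alphabets of size at most $D_0$, with each variable in at most $D_0$ constraints. Decide whether the system is satisfiable or every assignment satisfies at most an $\epsilon_0$ fraction of the constraints.*

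For each constraint $c$, create a source and a key. For each assignment $\pi$ to its two variables that satisfies $c$, join the source to the key by a separate directed path. Its first and last internal vertices are distinct and unpaired. Between them, place a vertex $[\pi,\pi']$ for each satisfying assignment $\pi'$ of another constraint that disagrees with $\pi$ on a shared variable. Pair $[\pi,\pi']$ with $[\pi',\pi]$.

The size of each $Q_c$ is bounded in terms of $D_0$. A choice of paths from different graphs is consistent exactly when their assignments agree pairwise, that is, when they extend to a global assignment. This proves (a).

For (b), connect the graphs in series by identifying the key of each with the source of the next. A consistent source-to-key path now exists exactly when the system is satisfiable. In both constructions, the unpaired internal vertices exclude triangles and keep partners at distance at least three. ∎

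### B. Proof of Lemma 2

**Part (a).** Let $\sigma=1+4\delta$, and let $q\in[\alpha/\delta,2\alpha/\delta]$ be a power of two. Take the smallest field $\mathbb F$ of characteristic two with at least $\max\{n,q\}$ elements. Choose distinct $x_1,\dots,x_n\in\mathbb F$ and a set $J\subseteq\mathbb F$ of size $|\mathbb F|/q$.

Each polynomial $\psi$ of degree at most one is a target of weight $\sigma q/|\mathbb F|^2$, and $b_i$ covers it if $\psi(x_i)\in J$. Each $o_i$ covers a separate target of weight one. Every bad action has weight $\sigma$, and any two overlap in weight $\sigma/q$. Hence

$$g(b_i\mid S)\ge\sigma(1-\alpha/q)\ge(1+4\delta)(1-\delta)\ge1+2\delta.$$

Also, $G\le\sigma q\le4\alpha/\delta$.

**Part (b).** We first choose a non-negative, non-increasing $\varphi$ on $[0,1]$, convex if $j=2$, such that $U(z)\triangleq1-\int_0^z\varphi$ satisfies

$$
\varphi(0)=\sigma_0,\qquad U(1)=\theta_j(\beta),\qquad\varphi\ge U\ \text{ on }[0,\beta]. \tag{11}
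$$

*Case $j=1$.* Take $\varphi(z)=e^{-z}$ on $[0,\beta]$, and zero afterwards.

*Case $j=2$ and $\beta\ge\beta_0$.* With $s$ and $\omega$ from eq. (3), take $\varphi(z)=e^{-z}$ on $[0,s]$, and

$$\varphi(s+x)=e^{-s}\Big(1-\frac{2x}{2+\omega}\Big)\quad\text{for }0\le x\le1-s=\frac{\omega(2+\omega)}{1+\omega}.$$

This function is non-negative because $\omega\le1$. It is convex because its slope does not decrease at $s$. The difference $\varphi-U$ vanishes on $[0,s]$ and equals $e^{-s}x(\omega-x)/(2+\omega)$ at $s+x$, which is non-negative up to $\beta$. Integration gives $U(1)=e^{-s}(1+\omega)^{-2}$.

*Case $j=2$ and $\beta<\beta_0$.* Let $z_0=\beta(2+\beta)/(1+\beta)\in[\beta,1]$ and $\varphi(z)=\frac{2}{1+\beta}(1-z/z_0)_+$. Then $U(1)=(1+\beta)^{-2}$. The difference $\varphi-U$ is concave on $[0,\beta]$ and non-negative at $0$. It vanishes at $\beta$, where both terms equal $2/((1+\beta)(2+\beta))$.

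This establishes eq. (11). For a set with $x$ bad and $y$ good actions, define

$$
g\triangleq n\big[1-u(x)(1-y/n)\big]+3\delta x,\qquad u(x)\triangleq U(x/n).
$$

Let $\Delta$ denote the forward difference. For $0\le l\le j+1$, the operator $(-\Delta)^l$ maps both $u(x)$ and $1-y/n$ to non-negative sequences. Hence the mixed differences of $g$ of orders $1,\dots,j+1$ alternate in sign, starting with a non-negative one. So $g\in\mathcal F_j(1)$. The required values of good actions and the bounds on $g(b_i)$, $G$, and $\max g$ are immediate.

For $S$ as in Definition 4, we have $(x+1)/n\le\beta$. Eq. (11) then gives

$$n\big(u(x)-u(x+1)\big)\ge u(x+1)\ge u(x)-2/n.$$

Thus $g(b_i\mid S)\ge u(x)-2/n-y/n+3\delta$, while $g(o_i\mid S)=u(x)$. For large $n$, eq. (4) holds with slack $\delta/2$.

It remains to make the values rational. The sequence $u$ is recovered by repeated summation from the non-negative numbers $(-\Delta)^{j+1}u(x)$ and $(-\Delta)^lu(n-l)$, $0\le l\le j$. Replace each by a non-negative rational within $n^{-6}$, and rescale so that $u(0)=1$. This preserves all signs and changes $u$ by $O(n^{-3})$. The slack in eq. (4) and in the bounds on $g(b_i)$ and $G$ absorbs the change. The table of $u$ describes $g$. ∎

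### C. Proof of Lemma 3

Copying elements preserves the class of $g$. Indeed, let $\pi$ map copies to originals. The marginal gain of $v$ becomes $g(\pi(v)\mid\pi(S))$, which is non-negative and non-increasing in $S$. It remains supermodular when $j=2$, since $\pi$ preserves unions and $\pi(S\cap S')\subseteq\pi(S)\cap\pi(S')$. The other three parts of $f$ are coverage functions.

Without its private target, a gate action has value at most $L+W=\kappa H$, and a follower action has value at most $\sigma+W/2$. So every private weight is at least a $1-\kappa$ fraction of its action's value. Hence $\kappa_f\le\kappa$.

**Part (a).** Let $I$ and $I'$ indicate that $S$ covers the token of $v$ and of its partner, respectively, with $I'=0$ if $v$ is unpaired. Then

$$f(\iota\mid S)=H+1-\xi-I-I',\qquad f(v\mid S)\le H-I'.$$

Among the actions of other agents, only the in-neighbors of $v$ cover its token. This gives eq. (5).

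An in-neighbor $u$ shares no target with $v$, since there are no triangles and partners are at distance at least three. So $f(v\mid u)=H$. Given $u$, an idle action has marginal gain at most $H-\xi$, and the partner of $v$ has at most $H-1$.

**Part (b).** The private targets of $o_i$ and $b_i$ have equal weight. By eq. (4), it suffices to bound the advantage of $o_i$ in the lock. This advantage never exceeds $W/2$. Suppose that $k_c\notin S$.

If $S$ contains a good action of group $c$, then $o_i$ gains nothing in the lock. Otherwise, let $x$ be the number of bad actions of group $c$ in $S$. If $x\le d$, both actions gain $W2^{-x-1}$. If $x>d$, then $o_i$ gains at most $W2^{-d-1}\le\delta$. This proves eq. (6).

For $S=\{k_c\}$, the lock gives $W/2$ to $o_i$ and $W/4$ to $b_i$. The total advantage of $o_i$ is at least $1-\sigma+W/4=\delta$.

**Part (c).** The followers' private targets contribute $nP$. The trap contributes at most $G+y$. It contributes at least $y$, since it is additive on good actions. The gates and locks contribute at most $M$. ∎

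### D. Proof of Lemma 4

Choose source-to-key paths whose union is consistent. Each gate owns at most one vertex of these paths. Let the gate of each non-source path vertex listen to the gate of its predecessor. Let each follower of group $c$ listen to the gate of $k_c$. All other agents listen to nobody. This is a one-neighbor network.

Call the path vertices and the good actions *intended*. For an intended action $v$, let $e_v$ be the expected fraction of steps at which $v$ is not played. Sources have $e_v=0$.

Consider a listening agent with intended action $v$, and let $u$ be the intended action of its neighbor. Put $\mu=\min\{\xi,\delta\}\le f_{\max}$. By Lemma 3, at every step,

$$
r_{i,t}(v)-\langle p_{i,t},r_{i,t}\rangle\ge\mu\big(1-p_{i,t}(v)\big)-2f_{\max}\mathbf 1\{u\text{ is not played}\}.
$$

Eq. (2) gives $e_v\le(f_{\max}/\mu)(\gamma+2e_u)$. Every follower is at most $L$ links from a source, so induction yields $e_{o_i}\le\gamma(3f_{\max}/\mu)^L$. ∎

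### E. Proof of Lemma 5

A vertex is *enabled* at step $t$ if it is a source or one of its in-neighbors is played at $t$. The graph $Q_c$ is *faulty* at $t$ if one of its vertices is played without being enabled. Let $Z_t$ be the fraction of keys played at $t$.

If $k_c$ is played and $Q_c$ is not faulty, tracing backwards from $k_c$ gives a source-to-key path of played vertices. The played vertices are consistent, because partners belong to the same agent. Therefore,

$$
Z_t\le\epsilon_0+\frac1m\big|\{c:Q_c\text{ is faulty at }t\}\big|. \tag{12}
$$

The idle actions of a gate have equal rewards. So eq. (5) gives, for each non-source vertex $v$ of gate $i$,

$$
r_{i,t}(\iota)-\langle p_{i,t},r_{i,t}\rangle\ge p_{i,t}(v)\,\mathbf 1\{v\text{ is not enabled}\}-\xi.
$$

Whether $v$ is enabled depends only on the draws of other agents. The expectation of the product on the right is thus the probability that $v$ is played without being enabled. By eq. (2), its time average is at most $\xi+\gamma f_{\max}$. Eq. (12) now gives

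$$\frac1T\sum_t\mathbb EZ_t\le\epsilon_0+L(\xi+\gamma f_{\max}).$$

For a follower $i$ of group $c$, the strict form of eq. (6) gives

$$
r_{i,t}(b_i)-\langle p_{i,t},r_{i,t}\rangle\ge\delta\,p_{i,t}(o_i)-W\,\mathbf 1\{k_c\text{ is played}\}.
$$

Averaging over followers and steps, and applying eq. (2), proves the lemma. ∎

### F. Proof of Lemma 6

In a general trap, good actions can reinforce one another, so we need bounds that hold at all times simultaneously.

**Claim.** *For $a\in(0,1)$, let $\Lambda=(1+\ln(1/a))/a$ and $\zeta(a)=e^{-\Lambda}$. Suppose that an adapted sequence $X_t\in[0,1]$ has conditional means at most $\zeta(a)$. Then, with probability at least $1-a$, we have $\sum_{\tau\le t}X_\tau\le at$ for all $t$.*

Indeed, the conditional mean of $e^{\Lambda X_t}$ is at most $1+e^\Lambda\zeta(a)\le e$. So $\exp(\Lambda\sum_{\tau\le t}X_\tau-t)$ is a non-negative supermartingale starting at $1$. A violation makes it exceed $e^{(\Lambda a-1)t}\ge1/a$, which has probability at most $a$ by Ville's maximal inequality.

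**Parameters.** Let $a_1=\delta/2$, and choose a rational $a_2>0$ with $a_2\le\min\{\delta,\ \delta\zeta(a_1)/(12W)\}$. Set

$$
\epsilon_0=a_2,\qquad\xi=\frac{a_2}{L},\qquad K=\Big\lceil\max\Big\{\frac{eL}{\zeta(a_2)},\frac{2}{\zeta(a_1)}\Big\}\Big\rceil,\qquad T_0=\lceil8\ln(K+2)\rceil.
$$

**Gates.** Call a non-source vertex $v$ of gate $i$ *ahead* at step $t$ if $\sum_{\tau<t}(r_{i,\tau}(v)-r_{i,\tau}(\iota))\ge1$. For $T\ge T_0$, we have $\eta_i/B_i\le1$. The $K$ idle actions are equally likely, so a vertex that is not ahead has probability at most $e/K$.

Let $X_t$ be the fraction of graphs $Q_c$ in which some non-source vertex that is not ahead is played at $t$. Its conditional mean is at most $eL/K\le\zeta(a_2)$.

If $v$ is ahead at step $\tau$, then by eq. (5) it failed to be enabled in at most $\xi(\tau-1)-1$ earlier steps. Apply this to the last $\tau\le t$ at which $v$ is ahead. It follows that $v$ is ahead but not enabled in at most $\xi t$ of the first $t$ steps. Eq. (12), which does not depend on the trap, then gives

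$$
\sum_{\tau\le t}Z_\tau\le(\epsilon_0+L\xi)t+\sum_{\tau\le t}X_\tau=2a_2t+\sum_{\tau\le t}X_\tau. \tag{13}
$$

**Followers.** Call step $t$ *regular* if

$$\sum_{\tau<t}X_\tau\le a_2(t-1)\qquad\text{and}\qquad\sum_{\tau<t}Y_\tau\le a_1(t-1).$$

Regularity is determined by the past, and step $1$ is regular.

At a regular step, consider the groups whose key was played more than $\delta(t-1)/(2W)$ times before $t$. By eq. (13), they form at most a fraction $6Wa_2/\delta\le\zeta(a_1)/2$ of all groups. For a follower in any other group, eq. (6) gives

$$
\sum_{\tau<t}\big(r_{i,\tau}(o_i)-r_{i,\tau}(b_i)\big)\le(-\delta+\delta/2+a_1)(t-1)=0,
$$

so $p_{i,t}(o_i)\le1/K\le\zeta(a_1)/2$. Hence $Y_t\mathbf 1\{t\text{ is regular}\}$ has conditional mean at most $\zeta(a_1)$.

Apply the Claim to this sequence with $a=a_1$, and to $X_t$ with $a=a_2$. Both conclusions hold with probability at least $1-a_1-a_2$. On that event, induction shows that every step is regular, and so $\sum_{t\le T}Y_t\le a_1T$. Therefore $\bar Y\le2a_1+a_2\le2\delta$. ∎

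## Appendix III: Proofs of Theorems 1–3 and Corollary 1

By eq. (7), every profile in which all followers play good actions has value at least $n(P+1)$. Moreover,

$$
n(P+1)\le\mathrm{OPT}\le nP+\max g+M,\qquad n(P+\bar Y)\le\mathrm{val}\le n(P+\bar Y)+G+M. \tag{14}
$$

The bound $f_{\max}\le\max\{H+1,(\sigma+W/2)/\kappa\}$ does not depend on $m$ or $h$. If $M\le\delta n$, then $N\le n+mL\le(1+\delta/2)n$. Finally, if $\sigma=1+4\delta$, then $\sigma+W/2=1+14\delta$, so

$$
\frac1{P+1}\ge\frac{\kappa}{1+14\delta}\ge\kappa-14\delta. \tag{15}
$$

### A. Proof of Theorem 1

Let $\delta=\epsilon/24$, $\sigma=1+4\delta$, and $K=1$. Apply Lemma 1(a) with $\epsilon_0=\delta^2/(3W)$, and set $\xi=\epsilon_0/L$. Choose a constant $h\ge\delta^{-2}$ such that $M\le\delta n$. Use the trap of Lemma 2(a) with $\alpha=\delta^2N$. Then $G\le8\delta n$ and $\max g\le(1+8\delta)n$.

For a small enough constant $\gamma$, Lemma 4 gives $\bar Y\ge1-\delta$ for open circuits, and Lemma 5 gives $\bar Y\le\delta$ for blocked ones.

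In the open case, eq. (14) gives

$$\frac{\mathrm{val}}{\mathrm{OPT}}\ge\frac{P+1-\delta}{P+1+9\delta}\ge1-10\delta.$$

In the blocked case, eqs. (14) and (15) give

$$\frac{\mathrm{val}}{\mathrm{OPT}}\le\frac{P+10\delta}{P+1}\le1-\kappa+24\delta.$$

The construction takes polynomial time. ∎

### B. Proof of Theorem 2

Let $\delta$ be a small constant, and let $\beta^+=\min\{1,\beta+\delta\}$. Take $\sigma$ from Lemma 2(b) at $\beta^+$. Choose, in order, $\epsilon_0$ by Lemma 6, $L$ by Lemma 1(a), and $\xi,K,T_0$ by Lemma 6.

Next, choose a constant $h$ large enough that $M\le\delta n$, that $n\ge2/\delta$, and that $n$ is large enough for Lemma 2(b). For $\alpha=\beta N$, we then have $\min\{\alpha+1,n\}\le\beta^+n$, so the lemma supplies a trap. Finally, choose $\gamma$ so that Lemma 4 gives $\bar Y\ge1-\delta$.

In the open case, eq. (14) gives $\mathrm{val}\ge(1-5\delta)\mathrm{OPT}$. In the blocked case, Lemma 6 and eq. (14) give

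$$
\frac{\mathrm{val}}{\mathrm{OPT}}\le1-\frac{\theta_j(\beta^+)}{P+1}+7\delta.
$$

If $\kappa=1$, then $P=0$. Otherwise, the theorem's assumption gives $\sigma_0=1$, and eq. (15) applies. In both cases, the right side is at most $1-\kappa\theta_j(\beta^+)+21\delta$. Since $\theta_j$ is continuous, a small enough $\delta$ proves the theorem. ∎

### C. Proof of Theorem 3

Use Lemma 1(b) and the trap of Lemma 2(a), with

$$\kappa=1,\qquad\delta=1/4,\qquad K=1,\qquad n=h=L^{\lceil2/\epsilon\rceil},\qquad\xi=1/(Ln).$$

Then $W=5$ and $d$ is constant, so the instance has polynomial size. Also,

$$P=0,\qquad G\le16\alpha,\qquad M\le3L^2\le3N^\epsilon,\qquad N\le5n/4.$$

For small enough $\gamma$, Lemma 4 gives $\mathrm{val}\ge n\bar Y\ge N/2$ in the open case. In the blocked case, Lemma 5 gives $n\bar Y\le21$ for small enough $\gamma$. Eq. (14) then gives $\mathrm{val}\le16\alpha+3N^\epsilon+21$. ∎

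### D. Proof of Corollary 1

Apply Theorem 1 or 2 with $\epsilon/10$. The reduction provides the number $V=n(P+1)$, which lies in $[(1-\epsilon/10)\mathrm{OPT},\mathrm{OPT}]$. Choose a polynomial horizon $T$, at least $T_0$ where applicable, such that ActionCoordination has regret at most $\gamma$ and the additive error is at most $\epsilon\,\mathrm{OPT}/10$.

For large $N$, the supposed rule gives $\mathrm{val}/V\ge\rho+0.7\epsilon$ in the Yes case and $\mathrm{val}/V\le\rho+0.3\epsilon$ in the No case. The time-averaged objective of each run lies in $[0,2V]$. Hence $O(\epsilon^{-2})$ independent simulations distinguish the two cases with bounded error, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
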